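# Full Memory in the Hystery Unit Requires Superlinear Precision at Every Fixed Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, a limit is placed on the memory of the hystery unit, a neuron model based on magnetic hysteresis. Tom and Tenorio conjectured that its output determines the whole sequence of unit steps applied since rest. We show that for all large $N$, every step size $a>0$ and every positive coercive field, separating the outputs of all $N$-step sequences takes at least

$$aN\exp\big(c(\log N)^{1/3}\big)$$

bits of accuracy, where $c>0$ is an absolute constant. At a fixed step size this exceeds $N$ times any power of $\log N$, whereas a linear filter needs only about $N$ bits. For almost every choice of the parameters, $O(N^2)$ bits suffice. For fixed parameters, a linear number of bits also fails on typical inputs from a biased source of independent steps.

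## Introduction

A neuron with a real-valued output can in principle store a sequence of any length. Whether the sequence can be recalled depends on how accurately the output must be read. A leaky linear filter that halves its state at each step stores $N$ bipolar inputs in about $N$ binary digits, and no memory can do substantially better.

Tom and Tenorio [1] proposed the hystery unit as a model of short term memory. Its output follows one family of sigmoids while the input rises, and another while the input falls. They computed the responses to all bipolar sequences of ten steps and found them distinct. This led to their Full Memory Conjecture, which says that different sequences always give different outputs. The question studied here is how far that statement can be strengthened, and in particular whether the outputs can be separated as well as those of the linear filter.

At a fixed step size they cannot. Some outputs approach each other faster than any exponential in $N$. This happens for every choice of the parameters, including those used in [1]. We know of no earlier lower bound on the accuracy needed by this unit that is more than linear in $N$.

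The closest earlier work concerns compositions of finitely many affine contractions. Hochman [2] showed that, in nondegenerate analytic one-parameter families of such systems, super-exponential closeness occurs only on a parameter set of dimension zero. Baker [3], and Bárány and Käenmäki [4], constructed special parameters at which it occurs without exact coincidences. The hystery unit also composes affine contractions, but they depend on the accumulated input. Here super-exponential closeness occurs at all parameters, and at almost all of them it occurs without coincidences.

Three ideas in the proof come from elsewhere. Using the pigeonhole principle to obtain high-order zeros with coefficients $0,\pm1$ is classical; see [5]. Raising the order to which words agree by repeated substitution into templates is the approach of Dudík and Schulman [6] to subsequence counts. Amplifying a constant saving by repeating it in many digits is the tensor power trick, familiar from problems on arithmetic projections [7]. The new ingredients are a template that keeps this saving despite the nonlinearity of the unit, and a dimension count that carries it from one stage to the next.

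The next two sections describe the model and state the two main theorems. Their proofs follow. We then give the upper bound, discuss the step size, and apply the construction to random inputs.

## The Hystery Unit

Let $x$ be the accumulated input, $y$ the output, and $H>0$ the coercive field. The saturation level is taken to be 1. The rising and falling curves are

$$y=\eta+(1-\eta)\tanh(x-H),\qquad y=-\eta+(1-\eta)\tanh(x+H). \tag{1}$$

In each case the index $\eta$ is chosen so that the curve passes through the current point.

An input is a word in the letters $+$ and $-$, which change $x$ by $a$ and $-a$. The unit is *at rest* at $(0,0)$. If a word is applied starting from $x_0$, the position $x_0+na$ is called *level* $n$. A word is *balanced* if it ends at level 0.

Put

$$p=e^{-2a}<1,\qquad h=e^{2H}>1,\qquad z=e^{-2x_0}.$$

By Equation 1, a rising run from level $n$ to level $n'$ multiplies $1-y$ by

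$$p^{\,n'-n}\,\frac{1+hp^{n}z}{1+hp^{n'}z}. \tag{2}$$

A falling run from level $n$ to level $n'$ multiplies $1+y$ by

$$\frac{1+h^{-1}p^{n}z}{1+h^{-1}p^{n'}z}. \tag{3}$$

Both factors lie in $(0,1)$. Thus a word acts on $y\in[-1,1]$ as an affine map. Its *slope* is the product of these factors, so applying the same further steps never enlarges a difference in $y$.

Our inputs will differ by exchanges of the two words

$$X=+--+,\qquad Y=-++-.$$

In the variable $v=1-y$, the words $+-$ and $-+$ act as $v\mapsto\lambda_1v+\tau_1$ and $v\mapsto\lambda_2v+\tau_2$. Equations 2 and 3 give

$$1-\lambda_1=\frac{(1-p)\,[h+(1+p)z+hpz^2]}{(1+hpz)(h+z)},\qquad \tau_1=\frac{2(1-p)z}{h+z},$$

$$1-\lambda_2=\frac{(1-p)\,[hp+(1+p)z+hz^2]}{(1+hz)(hp+z)},\qquad \tau_2=\frac{2(1-p)z\,(p+hz)}{(1+hz)(hp+z)}.$$

Both $X$ and $Y$ have slope $\lambda_1\lambda_2$. From a common starting point, the output of $Y$ minus that of $X$ is $(1-\lambda_1)\tau_2-(1-\lambda_2)\tau_1$. Since

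$$[h+(1+p)z+hpz^2](p+hz)-[hp+(1+p)z+hz^2](1+hpz)=(h^2-1)(1-p^2)z,$$

this difference equals $\kappa\,\gamma(z)$, where $\kappa=2(1-p)^2(1-p^2)(1-h^{-2})$ lies in $(0,2)$ and

$$\gamma(z)=\frac{(hz)(h^{-1}p^{-1}z)}{(1+hz)(1+hpz)(1+h^{-1}z)(1+h^{-1}p^{-1}z)}. \tag{4}$$

## A Measure of Memory

Let $y(w)$ be the output after the word $w$ is applied from rest. Define

$$b_N(a,H)=-\log_2\ \min\big\{\,|y(w)-y(w')| : w\neq w' \text{ of length } N\,\big\}, \tag{5}$$

with $b_N=\infty$ if two outputs coincide. A reading of the output is guaranteed to identify the input only if its error bound is less than half of this minimum. So $b_N$ is the number of bits of accuracy that full recall requires.

The Full Memory Conjecture implies that $b_N$ is finite. Since $2^N$ outputs must fit into $[-1,1]$, we always have $b_N\ge N-2$. For the linear filter $y\mapsto(y\pm1)/2$, the corresponding quantity is $N-1$.

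**Theorem 1:** *There are absolute positive constants $c$, $C$ and $N_0$ such that the following hold for all $N\ge N_0$ and all $H>0$.*

*(i) For every $a>0$,*

$$b_N(a,H)\ \ge\ aN\exp\big(c(\log N)^{1/3}\big).$$

*(ii) Let $a\ge N^{-1/2}$, and let $k$ be an integer with $2\le k\le\exp(2c(\log N)^{1/3})$. Then there are at least $2^{N/k^C}$ words of length $N$, all with the same accumulated input, whose outputs from rest lie within $e^{-akN/4}$ of one another. This set of words depends only on $N$, on $k$, and on whether $H\le aN/4$.*

Theorem 1 rests on a family of short words that a biased unit can hardly tell apart.

**Theorem 2:** *There is an absolute constant $C'$ with the following property. For every integer $k\ge2$ there are a length $L\le\exp(C'(\log k)^3)$ and a set $\mathcal F_k$ of at least $2^{L/k^{C'}}$ balanced words of length $L$, both independent of $a$ and $H$. For all $a,H>0$ and every starting point $(x_0,y_0)$ with $|y_0|\le1$, the final outputs of any two words of $\mathcal F_k$ differ by at most*

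$$L\,\big(4L\,e^{-2(x_0-H)}\big)^k. \tag{6}$$

## Proof of Theorem 2

There are four parts. The first expands the effect of each exchange of $X$ for $Y$ as a power series in $z$. The second introduces a template in which these series have many linear dependencies. The third iterates the template. The fourth applies the pigeonhole principle.

Until the final estimate, $p$ and $h$ are indeterminates. This is why the words do not depend on the parameters.

**Part 1: the series of a site.** A *block* is a balanced word $B$ that never goes below level 0, together with $K\ge1$ disjoint marked occurrences of $X$, called *sites*. Let $u$ be its number of plus signs. Its length is $L=2u\ge4K$, and its levels lie in $[0,u]$.

For a site $\sigma$ starting at level $n_\sigma$, put

$$g_\sigma(z)=\gamma(p^{n_\sigma}z)\times(\text{slope of the part of } B \text{ after } \sigma). \tag{7}$$

For a set $S$ of sites, let $B^S$ be the word with $Y$ in place of $X$ at each site in $S$. Since $X$ and $Y$ are balanced and have equal slopes, the effects of the exchanges add:

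$$(\text{output of } B^S)-(\text{output of } B)=\kappa\sum_{\sigma\in S}g_\sigma(z). \tag{8}$$

For a set $E$ of integers, let $\mathcal A(E)$ be the set of power series in $z$ whose coefficient of $z^j$, for each $j$, is an integer combination of monomials

$$h^i\,p^{\,n_1+\dots+n_j},\qquad |i|\le j,\quad n_1,\dots,n_j\in E.$$

This is a ring. For $n\in E$ it contains $h^{\pm1}p^nz$ and $(1+h^{\pm1}p^nz)^{-1}$.

Suppose a piece of a word has $t$ plus signs and can be cut into runs whose endpoints are all at levels in $E$. By Equations 2 and 3,

$$\text{the slope of the piece lies in } p^{\,t}\mathcal A(E). \tag{9}$$

The levels passed in the middle of a run need not belong to $E$.

Equations 4, 7 and 9 show that $g_\sigma\in p^{\,t}\mathcal A([0,u])$ for some $0\le t\le u$. Hence every monomial $z^jh^ip^e$ of $g_\sigma$ satisfies

$$j\ge2,\qquad |i|\le j,\qquad 0\le e\le(j+1)u. \tag{10}$$

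Also, $g_\sigma$ is $z^2$ times a monomial in $p,h$ times at most $2L$ factors $(1+\xi z)^{\pm1}$, where each $\xi$ has the form $h^{\pm1}p^n$ with $n\ge0$. Comparison with $(1-z)^{-2L}$ gives

$$\sum_{i,e}\big|\text{coefficient of } z^jh^ip^e \text{ in } g_\sigma\big|\le(2L)^j. \tag{11}$$

Let $V(B)$ be the span of the $g_\sigma$ over the rational numbers. Let $\rho(B,J)$ be the dimension of its image modulo $z^J$. Our aim is a block for which $\rho(B,k)$ is much smaller than $K$.

**Part 2: the template.** Fix a block $B$ and an integer $J\ge2$. Put $u_l=(4J)^lu$, and define

$$B_0=B,\qquad B_{l+1}=\big(B_l^{\,J-1}\ (+)^{u_l}\big)^4\ (-)^{4u_l}. \tag{12}$$

Powers denote repetition. By induction, $B_l$ is balanced, stays at nonnegative levels, and has $u_l$ plus signs. The word $B_s$ contains $(4J-4)^s$ copies of $B$. It becomes a block when all their sites are marked, so it has $K_s=(4J-4)^sK$ sites.

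Let $J'=J+\lceil J/4\rceil$. We show that

$$\frac{\rho(B_s,J')}{K_s}\ \le\ \frac{\rho(B,J)}{K}+3J^3\,2^{-s}\,\frac uK. \tag{13}$$

A copy of $B$ in $B_s$ has an address $\alpha=(m_l,i_l)_{0\le l<s}$, with $0\le m_l\le3$ and $1\le i_l\le J-1$. The address says that, within $B_{l+1}$, the copy lies in the $i_l$-th occurrence of $B_l$ in group number $m_l$. The starting level of the copy and the number of plus signs after it are

$$n_\alpha=\sum_l m_lu_l,\qquad t_\alpha=\sum_l(4J-m_lJ-i_l)\,u_l.$$

The template was chosen so that the digits $m_l$ cancel in the following sum:

$$t_\alpha+Jn_\alpha=\sum_l(4J-i_l)\,u_l. \tag{14}$$

Cut the part of $B_s$ after the copy into the single steps of later copies of $B$ and the runs displayed in Equation 12. All endpoints then lie in

$$E=\Big\{e+\sum_{l<s}m_lu_l:\ 0\le e\le u,\ \ 0\le m_l\le4\Big\}.$$

By Equation 9, this part has a slope $M_\alpha\in p^{\,t_\alpha}\mathcal A(E)$. The series of the site $\sigma$ in the copy $\alpha$ is $T_\alpha g_\sigma$, where $T_\alpha$ is the linear map

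$$(T_\alpha g)(z)=g(p^{n_\alpha}z)\,M_\alpha(z).$$

Write $V(B)=V'\oplus V''$, where $V''$ consists of the elements divisible by $z^J$. Then $\dim V'=\rho(B,J)$. Together, the spaces $T_\alpha V'$ span at most $(4J-4)^s\rho(B,J)$ dimensions.

Now take $g\in V''$, and consider a monomial of $T_\alpha g$ of degree $j'<J'$ in $z$. It arises from a monomial $z^jh^ip^e$ of $g$, with $J\le j\le j'$, and a monomial of degree $j'-j$ in $M_\alpha$. Its exponent of $p$ is

$$e+(t_\alpha+Jn_\alpha)+(j-J)\,n_\alpha+n_1+\dots+n_{j'-j},\qquad n_1,\dots,n_{j'-j}\in E.$$

By Equations 10 and 14, this can be written as $e'+\sum_l d_lu_l$, where

$$0\le e'\le(j+1)u+(j'-j)u\le J'u.$$

Each $d_l$ is $4J-i_l$ plus a sum of $j'-J$ integers from $[0,4]$. Since $4(j'-J)\le4(\lceil J/4\rceil-1)\le J-1$, we have

$$3J+1\le d_l\le5J-2. \tag{15}$$

Thus each digit $d_l$ has only $2J-2$ possible values, while each address digit $(m_l,i_l)$ has $4J-4$.

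Because $J'\le3J/2$, there are at most $J/2$ choices for $j'$, at most $3J$ for the exponent of $h$, and at most $2Ju$ for $e'$. Modulo $z^{J'}$, all the spaces $T_\alpha V''$ therefore lie in the span of one common set of at most $3J^3u\,(2J-2)^s$ monomials. Hence

$$\rho(B_s,J')\le(4J-4)^s\rho(B,J)+3J^3u\,(2J-2)^s.$$

Dividing by $K_s$ gives Equation 13.

**Part 3: iteration.** Assume that $k$ exceeds a sufficiently large absolute constant. Put $J_0=2$ and $J_{t+1}=J_t+\lceil J_t/4\rceil$. Let $T$ be the first index with $J_T\ge k$. Since $J_{t+1}\ge5J_t/4$,

$$T=O(\log k),\qquad T\le k,\qquad \sum_t 1/J_t\le5/2.$$

Start with the block $B^{(0)}=(+)\,X\,(-)$. It has one site and three plus signs, and $\rho(B^{(0)},2)=0$.

Suppose that $B^{(t)}$ has $K^{(t)}$ sites and $u^{(t)}$ plus signs. Set

$$A_t=\log_2\big(6k^6\,u^{(t)}/K^{(t)}\big),\qquad s_t=\lfloor A_t\rfloor.$$

For $t<T$, obtain $B^{(t+1)}$ from $B^{(t)}$ by Part 2, with $J=J_t$ and $s=s_t$. The last term of Equation 13 is then at most $J_t^3/k^6\le k^{-3}$.

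This stage multiplies $u/K$ by $(J_t/(J_t-1))^{s_t}$. Since $\log_2(J/(J-1))\le2/J$ for $J\ge2$, we get $A_{t+1}\le(1+2/J_t)A_t$. Consequently

$$A_t\le e^5A_0=O(\log k)\qquad(0\le t\le T).$$

Let $B=B^{(T)}$, with $K$ sites and length $L$. Summing Equation 13 over the stages, and using the bound on $A_t$, gives

$$\rho(B,k)\le\frac K{k^2},\qquad \frac LK\le k^{O(1)},\qquad \log L=\log6+\sum_{t<T}s_t\log(4J_t)=O\big((\log k)^3\big). \tag{16}$$

All implied constants are absolute.

**Part 4: choosing the words.** Write $\rho=\rho(B,k)$. There are $\rho$ monomials, each of degree less than $k$ in $z$, whose coefficients determine any element of $V(B)$ modulo $z^k$.

In a sum $\sum_{\sigma\in S}g_\sigma$, each of these coefficients is an integer of absolute value at most $K(2L)^{k-1}$, by Equation 11. It therefore has at most $(2L)^k$ possible values. By Equation 16, for large $k$ the $2^K$ sums fall into at most

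$$(2L)^{k\rho}\le(2L)^{K/k}\le2^{K/2}$$

classes modulo $z^k$. Some class contains at least $2^{K/2}$ sets $S$. Let $\mathcal F_k$ consist of the corresponding words $B^S$. Equation 16 gives the required length and size for a suitable $C'$.

Now give $p$, $h$ and $z$ their real values, so that $hz=e^{-2(x_0-H)}$. If $4Lhz>1$, the bound in Equation 6 exceeds 2 and holds trivially.

Otherwise all the series converge. By Equation 8, the outputs of two words of $\mathcal F_k$ differ by $\kappa$ times a signed sum of at most $K$ series $g_\sigma$. In this sum all terms of degree less than $k$ cancel. Since $p<1<h$, Equations 10 and 11 bound the difference by

$$2K\sum_{j\ge k}(2Lhz)^j\le4K(2Lhz)^k\le L(4Lhz)^k.$$

This proves the theorem for large $k$. A set that satisfies Equation 6 for one value of $k$ also satisfies it for all smaller values. The finitely many remaining cases follow by enlarging $C'$. ∎

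## Proof of Theorem 1

There are two cases in (ii). If $H$ is moderate, the input can drive the unit far past $H$, and Theorem 2 applies. If $H$ is very large, the slopes near the origin are close to 1, and a simpler count is enough. Part (i) is deduced last.

Choose $c$ so that $C'(2c)^3\le1/2$, and put $C=C'+3$. For the values of $k$ in (ii), the words of $\mathcal F_k$ then have length $L\le\sqrt N$. Both cases use $aN\ge\sqrt N$, which makes the threshold $N_0$ independent of $a$ and $H$.

**The case $H\le aN/4$.** Let $M=\lfloor N/(2L)\rfloor$, and take all words

$$(+)^{N-ML}\,w_1w_2\cdots w_M,\qquad w_1,\dots,w_M\in\mathcal F_k.$$

Since $ML\ge N/4$, there are at least $2^{N/(4k^{C'})}\ge2^{N/k^C}$ of them. They share the same accumulated input.

Every $w_i$ starts at a position $x_0\ge aN/2$, so $e^{-2(x_0-H)}\le e^{-aN/2}$. Change the $w_i$ one at a time. By Theorem 2, for large $N$ any two final outputs differ by at most

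$$ML\,\big(4Le^{-aN/2}\big)^k\le\big(4Ne^{-aN/2}\big)^k\le e^{-akN/4}.$$

**The case $H>aN/4$.** Let $K=\lfloor N/4\rfloor$, and start from the word $X^K(+)^{N-4K}$. Let $\mu$ be the slope of $X$ at the origin. It is the product of two factors $1-\frac{1-p}{1+hp}$ and two factors $1-\frac{1-p}{1+h}$. Hence

$$0<1-\mu\le\frac4{hp}.$$

Number the copies of $X$ from the end as $0,\dots,K-1$. Exchanging those in a set $S$ for $Y$ changes the final output by

$$\theta\sum_{i\in S}\mu^i=\theta\sum_{j\ge0}(\mu-1)^j\sum_{i\in S}\binom ij. \tag{17}$$

Here $\theta$ is the effect of exchanging the last copy alone, so $|\theta|\le2$.

The inner sum on the right is an integer in $[0,K^{j+1}]$. Hence at least $2^KN^{-k^2}$ sets $S$ have the same inner sums for all $j<k$. Since $k=N^{o(1)}$, this number is at least $2^{N/8}\ge2^{N/k^C}$ for large $N$. The choice of these sets does not involve $a$ or $H$.

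We have $N/(hp)\le Ne^{2a-aN/2}\le1/2$ for large $N$. By Equation 17, two of the resulting outputs differ by at most

$$2K\sum_{j\ge k}\Big(\frac N{hp}\Big)^j\le N\Big(\frac N{hp}\Big)^k\le\big(N^2e^{2a-aN/2}\big)^k\le e^{-akN/4}.$$

This proves (ii).

**Deduction of (i).** If $a\ge N^{-1/2}$, apply (ii) with $k=\lfloor\exp(2c(\log N)^{1/3})\rfloor$. The resulting set has at least two words, so for large $N$,

$$b_N\ge akN/4\ge aN\exp\big(c(\log N)^{1/3}\big).$$

If $a<N^{-1/2}$, the claim follows from $b_N\ge N-2$. ∎

## An Upper Bound

The next result shows that, for almost all parameters, the closeness in Theorem 1 is not caused by exact coincidences. It also limits how far a lower bound valid for all parameters could be raised.

**Theorem 3:** *For Lebesgue almost every $(a,H)\in(0,\infty)^2$, all the numbers $b_N(a,H)$ are finite, and $b_N(a,H)=O(N^2)$. The implied constant may depend on $a$ and $H$.*

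## Proof of Theorem 3

One elementary fact is used twice. If a monic polynomial of degree $d\ge1$ has modulus less than $\delta^d$ at a point, then the point is within $\delta$ of a root. The real points with this property have measure at most $2d\delta$.

Put $q=1/p$. For a unit started from rest, a step $\varepsilon=\pm1$ from level $n$ acts as

$$y\mapsto\varepsilon+\frac{h+q^{\varepsilon n}}{h+q^{\varepsilon n+1}}\,(y-\varepsilon). \tag{18}$$

Take distinct words $w=(\varepsilon_t)$ and $w'=(\varepsilon'_t)$ of length $N$. For fixed $q$, we have $y(w)-y(w')=F(h)/D(h)$. Here $D$ is the product of the $2N$ denominators, each of the form $h+q^m$ with $|m|\le N$. The numerator $F$ is a polynomial of degree at most $2N$.

At the formal value $h=0$, every slope in Equation 18 equals $1/q$. Therefore

$$F(0)=2(q-1)\,q^{-N}D(0)\,P(q),\qquad P(q)=\sum_{t=1}^N\frac{\varepsilon_t-\varepsilon'_t}{2}\,q^{t-1}.$$

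The polynomial $P$ is nonzero and has coefficients $0,\pm1$. There are at most $3^N$ such polynomials. For each, the set where $|P(q)|<8^{-N^2}$ has measure at most $2N8^{-N}$. By the Borel–Cantelli lemma, almost every $q>1$ satisfies $|F(0)|\ge e^{-O(N^2)}$ for all large $N$ and all pairs of words. Fix such a $q$, which we may also take to be transcendental. Then $F(0)$ is never zero.

The polynomial $G(\zeta)=\zeta^{2N}F(1/\zeta)/F(0)$ is monic of degree $2N$. The set where $|G|<8^{-2N^2}$ has measure at most $4N8^{-N}$, and there are at most $4^N$ pairs of words. A second use of the Borel–Cantelli lemma shows that, for almost every $h>1$,

$$|F(h)|=h^{2N}\,|F(0)|\,|G(1/h)|\ge e^{-O(N^2)}$$

for all large $N$ and all pairs.

Since $D(h)\le(h+q^N)^{2N}=e^{O(N^2)}$, we obtain $b_N=O(N^2)$. Removing the countably many roots of all the polynomials $F$ makes every $b_N$ finite. Fubini's theorem completes the proof. ∎

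## Effect of Step Size

The experiments of [1] suggest using smaller steps for longer sequences, to keep the outputs away from saturation. Theorem 1 shows that this is necessary for recall with linear precision. Suppose that parameters $a_N,H_N>0$ are chosen separately for each length, and that $b_N(a_N,H_N)=O(N)$. Then

$$a_N=O\Big(\exp\big(-c(\log N)^{1/3}\big)\Big).$$

The step size must shrink faster than every power of $1/\log N$, however the coercive field is tuned.

Adding more units does not remove the difficulty. Let any number of units, with parameters $(a_i,H_i)$, receive the same word from rest. Suppose $N\ge N_0$, and that $a_i\ge N^{-1/2}$ and $H_i\le a_iN/4$ for all $i$. These conditions hold for any fixed finite layer once $N$ is large. Then Theorem 1(ii) supplies a single set of words on which every unit $i$ has all its outputs within $e^{-a_ikN/4}$ of one another.

## Application - Recall of Random Sequences

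In the classifier of [1], the unit accumulates evidence that tends to favor one class, so its input drifts. A simple model of such an input is a sequence of independent biased steps. For this source, almost all sequences are hard to recall.

**Theorem 4:** *Fix $a,H>0$ and $\beta\in(0,1)$ with $\beta\ne1/2$. Apply $N$ independent steps from rest, each equal to $+$ with probability $\beta$. Round the output to a grid of spacing $2^{-b}$, where*

$$b\le N\exp\big(c(\log\log N)^{1/3}\big).$$

*Then the best decoder that sees the rounded output and the accumulated input recovers the whole sequence with probability tending to zero as $N\to\infty$.*

## Proof of Theorem 4

Equation 1 is symmetric under $(x,y)\mapsto(-x,-y)$, so we may assume that the drift $\nu=2\beta-1$ is positive. Let $k=\lfloor\exp(2c(\log\log N)^{1/3})\rfloor$. The words of $\mathcal F_k$ then have length $L\le\sqrt{\log N}$. Fix two distinct words $W,W'\in\mathcal F_k$.

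Cut the last $ML$ steps into $M=\lfloor N/(2L)\rfloor$ segments of length $L$. Call a segment *free* if it equals $W$ or $W'$. Call two inputs *equivalent* if they differ only by exchanges of $W$ and $W'$ in free segments. Both words are balanced. So equivalent inputs have the same probability, the same free segments, and the same levels at all segment boundaries.

Call an equivalence class *good* if it has at least $\sqrt N$ free segments and every segment starts at level at least $\nu N/4$. The segments are free independently, each with probability $2(\beta(1-\beta))^{L/2}=N^{-o(1)}$. All of them start after at least $N/2$ steps. By Chebyshev's inequality and the strong law of large numbers, the input lies in a good class with probability tending to 1.

By Theorem 2, for large $N$ the outputs in a good class differ by at most

$$N\big(4Lh\,e^{-a\nu N/2}\big)^k\le e^{-a\nu kN/4}<2^{-b}.$$

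A good class therefore produces at most two rounded outputs and only one accumulated input. It has at least $2^{\sqrt N}$ equally likely members. Conditional on the class, any decoder succeeds with probability at most $2^{1-\sqrt N}$. ∎

## Concluding Remarks

At a fixed step size, the Full Memory Conjecture cannot be strengthened to exponential separation of the outputs. Full recall needs more than $N(\log N)^A$ bits for every fixed $A$ and all large $N$. For almost all parameters, the true requirement lies between $aN\exp(c(\log N)^{1/3})$ and $O(N^2)$.

These results are asymptotic. The constants have not been optimized, and the lengths involved are far beyond the ten steps examined in [1]. The theorems also do not decide whether exact coincidences occur at the particular values used there, namely $H=1$ with $a=0.4$ or $a=0.5$. The lower bound holds at those values in either event.

It remains to find the exact order of $b_N$, and to decide whether a step size that shrinks with $N$ can achieve linear precision. Unbiased random inputs are also open, since they do not drift far enough into saturation for the proof of Theorem 4.
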